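# The square-root law for best-conditioned submatrices of typical and randomly perturbed matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goreinov, Tyrtyshnikov and Zamarashkin conjectured that every real $n\times r$ matrix with orthonormal columns has an $r\times r$ submatrix whose inverse has norm at most $\sqrt n$. The known general bounds are of order $\sqrt{r(n-r)}$. We remove the dependence on the rank in two settings. First, take any real matrix of norm at most one with $n\ge 2r$, and add Gaussian noise of norm about $\delta\le1$. Then its best $k\times r$ submatrix has a matrix of coefficients with expected norm $O\big(\delta^{-2}\sqrt n/(1+\sqrt k-\sqrt r)\big)$. For fixed $\delta$ this order is optimal when $r$ and $n-k$ are proportional to $n$. Second, we find the exact asymptotic constant for Haar-distributed matrices. They satisfy the conjecture, even with $0.43\sqrt n$, with probability tending to one uniformly in $r$. The proofs give no efficient algorithm, and the conjecture for every unperturbed matrix remains open.

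## 1. Introduction

How well conditioned is the best square submatrix of a tall matrix, and how much is gained by taking additional rows? The answer governs the spectral error of skeleton approximations [1] and the quality of row-based preconditioners for least squares problems [2, 3].

If an $n\times r$ matrix has orthonormal columns, then the inverse of its maximum-volume submatrix has norm at most $\sqrt{1+r(n-r)}$. The hypothesis of Goreinov, Tyrtyshnikov and Zamarashkin [1] says that in the real case some submatrix achieves $\sqrt n$. For $r$ proportional to $n$, the known bound is of the order of the square of the conjectured one. Mikhalev and Oseledets [2] extended the maximum-volume bound to $k\times r$ submatrices and left open what the rectangular form of the hypothesis should be.

We define the quantity of interest, $t_k(A)$, in section 2 and collect facts on Gaussian matrices in section 3. In sections 4.1–4.3 we prove that

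$$
\mathbb E\;t_k\Big(A+\frac{\delta}{\sqrt n}\,G\Big)\le \frac{C}{\delta^{2}}\cdot\frac{\sqrt n}{1+\sqrt k-\sqrt r}
$$

for **every** real $A$ with $\|A\|_2\le1$ and $n\ge2r$. Here $G$ is standard Gaussian, $0<\delta\le1$, and $C$ is an absolute constant. Section 4.4 gives a lower bound that matches this for fixed $\delta$ when $r$ and $n-k$ are proportional to $n$.

In sections 4.5 and 4.6 we compute the limit of $t_k^2/n$ for Haar-distributed matrices when $k-r=o(\sqrt n)$. It follows that the hypothesis holds, with its original constant, for all but a vanishing fraction of matrices of every rank. Applications are given in section 5, and earlier work is discussed in section 6.

## 2. Best-conditioned submatrices

All matrices are real and logarithms are natural. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The submatrix of $A$ on a set $S$ of rows is $A_S$.

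**Definition 1.** Let $A\in\mathbb R^{n\times r}$ have rank $r$, and let $r\le k\le n$. Then

$$
t_k(A)=\min\big\{\|AA_S^\dagger\|_2:\ |S|=k,\ \operatorname{rank}A_S=r\big\}.
$$

The matrix of coefficients $AA_S^\dagger$ depends only on the column space of $A$. If $U$ is an orthonormal basis of that space, then $t_k(A)=\min_S\|U_S^\dagger\|_2$. In particular, $t_k$ does not increase with $k$. The maximum of $t_k(U)$ over $U$ is the quantity $t(r,n,k)$ of [2], and the hypothesis of [1] reads $t_r(U)\le\sqrt n$.

If $[U\ U_\perp]$ is an orthogonal matrix, the CS decomposition gives

$$
t_r(U)=t_{n-r}(U_\perp).\tag{1}
$$

So the square hypothesis reduces to the case $n\ge2r$.

We use three known deterministic results. The maximum-volume bound [1, 4] and the bound of Avron and Boutsidis [5] are

$$
t_r(A)\le\sqrt{1+r(n-r)}\le\sqrt{rn},\qquad t_k(A)\le\frac{\sqrt n+\sqrt k}{\sqrt k-\sqrt r}\quad(k>r).\tag{2}
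$$

The Kashin–Tzafriri theorem (see [6]) says that for each $1\le j\le n$, some $j$ rows of $A$ form a matrix of norm $O(\sqrt{j/n}\,\|A\|_2+\|A\|_F/\sqrt n)$. Hence there is an absolute constant $C_0\ge1$ such that, for $n\ge2r$, some set $J$ of $2r$ rows satisfies

$$
\|A_J\|_2\le C_0\sqrt{r/n}\,\|A\|_2.\tag{3}
$$

## 3. Gaussian matrices

A *Gaussian* matrix has independent $N(0,1)$ entries. If $G$ is an $n\times r$ Gaussian matrix, then $U=G(G^TG)^{-1/2}$ is uniformly distributed among matrices with orthonormal columns and is independent of $G^TG$. We call $U$ a *Haar* matrix.

For such $G$, a fixed matrix $M$ and $u\ge0$, each of the inequalities

$$
\sigma_{\min}(G)\ge\sqrt n-\sqrt r-u,\qquad \|GM\|_2\le(\sqrt n+u)\|M\|_2+\|M\|_F\tag{4}
$$

fails with probability at most $e^{-u^2/2}$ [7, 8].

Let $Y$ be the sum of a fixed $r\times r$ matrix and a Gaussian one, and let $\sigma_{(j)}$ be its $j$-th smallest singular value. Szarek's estimate [9], extended to arbitrary means in [10], states that

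$$
\mathbb P\big(\sigma_{(j)}\le\varepsilon j/\sqrt r\big)\le(\sqrt{2e}\,\varepsilon)^{j^2}.\tag{5}
$$

**Lemma 3.1.** *For such $Y$, any $\eta>0$ and $\nu=\sqrt{r\eta}$, with probability at least $1-e^{-\nu}$,*

$$
\log\det\big(I+\eta(Y^TY)^{-1}\big)\le24\nu.
$$

*Proof.* Apply (5) for each $j$ with $\varepsilon=e^{-1-\nu/j^2}/\sqrt{2e}$. Outside an event of probability at most $\sum_je^{-j^2-\nu}\le e^{-\nu}$, the left side is at most

$$
\sum_{j\ge1}\Big[\frac{2\nu}{j^2}+\log\Big(1+\frac{2e^3\nu^2}{j^2}\Big)\Big]\le\frac{\pi^2}{3}\nu+\pi\sqrt{2e^3}\,\nu<24\nu.\qquad\square
$$

Finally, suppose that $x_1,\dots,x_p$ lie in an interval and have joint density proportional to $\prod_iw(x_i)\prod_{i<j}|x_i-x_j|$. If $vw$ vanishes at the ends of the interval (exponentially at an infinite end), integration by parts gives

$$
\mathbb E\Big[\sum_{i\le j}v[x_i,x_j]+\sum_iv(x_i)\frac{w'(x_i)}{w(x_i)}\Big]=0.\tag{6}
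$$

Here $v[x,y]$ is the divided difference, with $v[x,x]=v'(x)$.

## 4. Main result

A given submatrix may satisfy the square-root bound only with exponentially small probability, so we treat exponentially many submatrices at once. We assign a barrier to each of them (section 4.1) and combine the barriers into a single function of the matrix. This function is strongly subharmonic at typical matrices that have no good submatrix (section 4.2), which forces such matrices to be rare (section 4.3). Sections 4.4–4.6 treat Haar matrices by a separate argument.

### 4.1. A barrier for one submatrix

Fix $L\ge1$ and put

$$
\gamma=\frac1{1300L^2},\quad \eta=10^{-8}\gamma,\quad \tau=\frac\eta{32},\quad \nu=\sqrt{r\eta},\quad m=26\nu,\quad \phi=\frac m\tau,\quad \beta=\Big\lceil\frac{228\nu}\gamma\Big\rceil .
$$

These constants are not optimized. In sections 4.1 and 4.2 we assume that $\nu\ge1$.

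For a nonsingular $r\times r$ matrix $Y$, let $W=Y^TY$ and $\Phi(Y)=\log\det(I+\eta W^{-1})$. For $\ell<\lambda_{\min}(W)$, let

$$
\psi_\ell(Y)=\phi\ell+\log\det(W-\ell I)-\log\det(W+\eta I).
$$

**Definition 2.** The *barrier* $\psi(Y)$ is the maximum of $\psi_\ell(Y)$ over $\ell\in[0,\tau]$ with $\ell<\lambda_{\min}(W)$. For singular $Y$ we put $\psi(Y)=-\infty$.

At the maximizing $\ell$, write

$$
R=(W-\ell I)^{-1},\quad Q=(W+\eta I)^{-1},\quad Z=Y(R-Q),\quad H=\|YR\|_F^2,\quad q=\operatorname{tr}Q.
$$

Gradients and Laplacians are taken with respect to the matrix entries.

**Lemma 4.1.** *The function $e^{\beta\psi}$ has a locally Lipschitz gradient on $\mathbb R^{r\times r}$. For nonsingular $Y$,*

$$
\nabla\psi=2Z,\qquad-\Phi\le\psi\le m-\Phi,\qquad\eta q\le\Phi.\tag{7}
$$

*For almost every $Y$ with $\sigma_{\min}(Y)<\sqrt\tau$,*

$$
H\ge\phi,\qquad \frac H2-q\le\|Z\|_F^2\le H,\qquad\|Z\|_*\le\sqrt\eta\,H,\qquad\|Y^TZ\|_F^2\le\eta H,\tag{8}
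$$

$$
\Delta\psi\ge-2(m+1)H-2\eta q^2.\tag{9}
$$

*Proof.* The function $\ell\mapsto\psi_\ell$ is strictly concave. Its unconstrained maximizer $\ell^*<\lambda_{\min}(W)$ solves $\operatorname{tr}(W-\ell I)^{-1}=\phi$. By the implicit function theorem, $\ell^*$ is smooth in $Y$, also at singular $Y$.

The constrained maximizer is the point of $[0,\tau]$ nearest to $\ell^*$, so it is locally Lipschitz. By the envelope theorem, $\nabla\psi=2Z$ at nonsingular $Y$. Near a singular matrix we have $\ell^*<0$, so $e^{\beta\psi}=(\det W/\det(W+\eta I))^\beta$ is smooth there.

The inequalities in (7) follow from $\psi_0=-\Phi$, from $\phi\ell\le m$, and from $\log(1+\eta/\lambda)\ge\eta/(\lambda+\eta)$.

Now let $0<\sigma_{\min}(Y)<\sqrt\tau$, so that $\ell=\max(\ell^*,0)$. Then $T=\operatorname{tr}R$ satisfies $T\ge\phi$, with equality if $\ell>0$. Also $H=\operatorname{tr}WR^2\ge T$. Thus

$$
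\phi\le T\le H,\qquad\ell T\le m.
$$

The bounds on $\|Z\|_F^2$ follow from $0\preceq Q\preceq R$, from $YR=Z+YQ$, and from $\|YQ\|_F^2\le q$. To a singular value $\sigma$ of $Y$ corresponds the singular value

$$
\frac{\sigma(\eta+\ell)}{(\sigma^2+\eta)(\sigma^2-\ell)}\le\frac{\sqrt\eta}{\sigma^2-\ell}
$$

of $Z$. This gives the last two bounds in (8).

For fixed $z$ and $R_z=(W+zI)^{-1}$, the derivative of $(YR_z)_{ij}$ with respect to $Y_{ij}$ is $(R_z)_{jj}-(YR_z)_{ij}^2-(YR_zY^T)_{ii}(R_z)_{jj}$. Summing over $i$ and $j$ gives

$$
\Delta\log\det(W+zI)=2z(\operatorname{tr}R_z)^2-2\|YR_z\|_F^2.
$$

Hence $\Delta\psi_\ell\ge-2\ell T^2-2H-2\eta q^2$, where $\ell$ is held fixed and $\ell T^2\le mH$. The function $\psi-\psi_\ell$ has a local minimum at $Y$. So $\Delta\psi\ge\Delta\psi_\ell$ wherever $\nabla\psi$ is differentiable, which is almost everywhere. This proves (9). $\square$

### 4.2. Averaging over submatrices

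Fix $A\in\mathbb R^{2r\times r}$ with $\|A\|_2\le L\sqrt r$. Split the row indices into $r$ pairs, and let $\mathcal S$ be the family of the $2^r$ sets that contain one index from each pair. For $X\in\mathbb R^{2r\times r}$, put

$$
\Psi(X)=\log\Big(2^{-r}\sum_{S\in\mathcal S}e^{\beta\psi(X_S)}\Big).
$$

Let $\Omega$ be the bounded open set of matrices $X$ such that

1. $\sigma_{\min}(X_S)<\sqrt\tau$ for all $S\in\mathcal S$;
2. $\|X-A\|_2<4\sqrt r$;
3. $\sigma_{\min}(X_B^T)>\frac12\sqrt r$ for all nonempty sets $B$ of at most $r/1000$ rows.

Let $\mathcal L=\Delta-(X-A)\cdot\nabla$ be the Ornstein–Uhlenbeck operator centred at $A$. The dot denotes the Frobenius inner product.

**Lemma 4.2.** *For almost every $X\in\Omega$ with $\Psi(X)\ge-\beta m$, there is a number $\overline H\ge\phi$, depending measurably on $X$, such that*

$$
\|\nabla\Psi\|_F\le2\beta\,\overline H^{1/2},\qquad\mathcal L\Psi\ge114\,\beta\nu\,\overline H.
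$$

*Proof.* Let $\mu(S)=2^{-r}e^{\beta\psi(X_S)-\Psi}$, and let $\langle\cdot\rangle$ denote the average under this probability measure. We evaluate $\psi,\Phi,Z,H,q$ at $X_S$ and extend $Z$ by zero rows to a $2r\times r$ matrix. Put $\overline H=\langle H\rangle\ge\phi$. Differentiation gives

$$
\nabla\Psi=2\beta\langle Z\rangle,\qquad\Delta\Psi=\beta\langle\Delta\psi\rangle+4\beta^2\big(\langle\|Z\|_F^2\rangle-\|\langle Z\rangle\|_F^2\big).\tag{10}
$$

The bound on $\nabla\Psi$ follows from (8). We show that the variance in (10) outweighs the other terms of $\mathcal L\Psi$.

*Step 1: the other terms.* By (7) and the assumption on $\Psi$,

$$
2^r\mu(S)\le e^{\beta(2m-\Phi(X_S))}.
$$

So the relative entropy $D$ of $\mu$ with respect to the uniform measure satisfies $0\le D\le\beta(2m-\langle\Phi\rangle)$. Also $\mu(\Phi>2m+u)\le e^{-u}$ for $u\ge0$. Consequently,

$$
D\le2\beta m,\qquad\langle\Phi\rangle\le2m,\qquad\langle\Phi^2\rangle\le(2m+\sqrt2)^2\le9m^2.
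$$

Since $\eta q\le\Phi$ and $m/\eta=\phi/32$, we get $\langle q\rangle\le\overline H/16$ and $\eta\langle q^2\rangle\le m\overline H$. Now (9) yields

$$
\langle\Delta\psi\rangle\ge-2(2m+1)\overline H\ge-106\,\nu\overline H.\tag{11}
$$

Condition 2 and (8) yield

$$
(X-A)\cdot\nabla\Psi\le4\sqrt r\cdot2\beta\langle\|Z\|_*\rangle\le8\beta\nu\overline H.\tag{12}
$$

*Step 2: few rows are selected with high probability.* Let $B$ be the set of rows $j$ with $\mu(j\in S)>3/4$. It contains at most one row from each pair. The uniform measure on $\mathcal S$ is a product over the pairs, so $D$ is at least the sum of the relative entropies of the $r$ marginals. By Pinsker's inequality, each pair that meets $B$ contributes at least $1/8$. Therefore

$$
|B|\le16\beta m\le16\cdot229\cdot26\,\nu^2/\gamma<r/1000.
$$

*Step 3: the gradient is not concentrated on these rows.* For every $S$,

$$
X_B^TZ_B+X_{B^c}^TZ_{B^c}=X^TZ,\qquad\|X^TZ\|_F\le\sqrt{\eta H}.
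$$

Condition 3 and the bound $\|X\|_2\le5L\sqrt r$ give

$$
\tfrac12\sqrt r\,\|Z_B\|_F\le\sqrt{\eta H}+5L\sqrt r\,\|Z_{B^c}\|_F.
$$

Hence $\|Z\|_F\le2\sqrt{\eta H}+11L\|Z_{B^c}\|_F$. Squaring, and using (8) and $8\eta\le1/4$, we obtain

$$
242L^2\|Z_{B^c}\|_F^2\ge H/4-q.
$$

Averaging gives $\langle\|Z_{B^c}\|_F^2\rangle\ge3\overline H/(16\cdot242L^2)\ge\gamma\overline H$.

*Step 4: the variance.* The row $Z_j$ vanishes unless $j\in S$. For $j\notin B$, the Cauchy–Schwarz inequality therefore gives $\|\langle Z_j\rangle\|_2^2\le\frac34\langle\|Z_j\|_2^2\rangle$. The rows in $B$ have nonnegative variance. So

$$
4\big(\langle\|Z\|_F^2\rangle-\|\langle Z\rangle\|_F^2\big)\ge\langle\|Z_{B^c}\|_F^2\rangle\ge\gamma\overline H.
$$

Together with (10)–(12), this gives $\mathcal L\Psi\ge\beta(\gamma\beta-114\nu)\overline H\ge114\beta\nu\overline H$. $\square$

### 4.3. Random perturbation of an arbitrary matrix

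**Theorem 4.3.** *Let $L\ge1$, let $A\in\mathbb R^{2r\times r}$ satisfy $\|A\|_2\le L\sqrt r$, and let $G$ be Gaussian. With probability at least $1-5\exp(-10^{-6}\sqrt r/L)$, the matrix $X=A+G$ has an $r\times r$ submatrix with*

$$
\sigma_{\min}(X_S)\ge10^{-7}/L.
$$

*Proof.* We have $\sqrt\tau/2\ge10^{-7}/L$ and $\nu\ge10^{-6}\sqrt r/L$. So it suffices to show that the event

$$
\sigma_{\min}(X_S)\le\sqrt\tau/2\quad\text{for all }S\in\mathcal S\tag{13}
$$

has probability at most $5e^{-\nu}$. This is trivial for $\nu<1$, so let $\nu\ge1$.

*Step 1: three likely events.* By (4), with probability at least $1-e^{-r/6}$,

$$
\|X-A\|_2\le3\sqrt r.\tag{14}
$$

Let $B$ be a set of $b=\lfloor r/1000\rfloor$ rows. Choose an $r\times(r-b)$ matrix $N$ with orthonormal columns and $A_BN=0$. Then $\sigma_{\min}(X_B^T)\ge\sigma_{\min}(N^TG_B^T)$, and the latter matrix is Gaussian. Apply (4) with $u=\sqrt r/5$, and take a union bound over the at most $(2000e)^{r/1000}$ sets $B$. With probability at least $1-e^{-r/100}$,

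$$
\sigma_{\min}(X_B^T)\ge\tfrac34\sqrt r\quad\text{whenever }1\le|B|\le r/1000.\tag{15}
$$

By Lemma 3.1 and Markov's inequality, with probability at least $1-2e^{-\nu}$, at least half of the sets $S\in\mathcal S$ have $\Phi(X_S)\le24\nu$. In that case (7) gives

$$
\Psi\ge-24\beta\nu-\log2\ge-\beta m+1.\tag{16}
$$

*Step 2: a Poincaré inequality on $\Omega$.* Put $g=\min\{1,(\Psi+\beta m)_+\}$. Let $\chi\ge0$ be a Lipschitz function with compact support in $\Omega$. By Lemma 4.1, the vector field $g\chi^2\nabla\Psi$ is Lipschitz with compact support. Gaussian integration by parts gives

$$
\mathbb E[g\chi^2\mathcal L\Psi]=-\mathbb E[\chi^2\,\nabla g\cdot\nabla\Psi]-2\,\mathbb E[g\chi\,\nabla\chi\cdot\nabla\Psi].
$$

Since $g$ is a nondecreasing function of $\Psi$, we have $\nabla g\cdot\nabla\Psi\ge0$. Lemma 4.2 then implies

$$
114\,\nu\,\mathbb E[g\chi^2\overline H]\le4\,\mathbb E\big[g\chi\|\nabla\chi\|_F\overline H^{1/2}\big].
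$$

Using the Cauchy–Schwarz inequality and $\overline H\ge\phi=26\nu/\tau$, we obtain

$$
\mathbb E[g\chi^2]\le\frac{\tau}{2\cdot10^4\,\nu^3}\,\mathbb E\big[g\|\nabla\chi\|_F^2\big].\tag{17}
$$

*Step 3: choice of $\chi$.* Let $\Omega_0$ be the compact set defined by (13)–(15). We may assume that it is nonempty. Let $u(X)$ be $4/\sqrt\tau$ times the Frobenius distance from $X$ to $\Omega_0$. Singular values are 1-Lipschitz, so $\{u\le1\}\subset\Omega$.

Take $\chi=(e^{-\nu u}-e^{-\nu})_+$. Then $\|\nabla\chi\|_F\le4\nu\tau^{-1/2}(\chi+e^{-\nu})$, and (17) gives

$$
\mathbb E[g\chi^2]\le\tfrac1{625}\big(\mathbb E[g\chi^2]+e^{-2\nu}\big).
$$

If (13)–(16) all hold, then $g\chi^2\ge(1-e^{-1})^2$. So they all hold with probability at most $e^{-\nu}$.

Since $\nu\le r/100$, the probability that one of (14)–(16) fails is at most $4e^{-\nu}$. Hence (13) has probability at most $5e^{-\nu}$. $\square$

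**Theorem 4.4 (Square-root law under perturbation).** *There are absolute constants $C,c>0$ with the following property. Let $n\ge2r$ and $0<\delta\le1$, and let $A\in\mathbb R^{n\times r}$ be any matrix with $\|A\|_2\le1$. Put $X=A+\delta G/\sqrt n$ with $G$ Gaussian.*

*With probability at least $1-6e^{-c\delta\sqrt r}$, some $r\times r$ submatrix satisfies*

$$
\max\big\{\|X_S^{-1}\|_2,\ \|XX_S^{-1}\|_2\big\}\le C\delta^{-2}\sqrt n.
$$

*Moreover, for all $r\le k\le n$,*

$$
\mathbb E\,t_k(X)\le\frac C{\delta^2}\cdot\frac{\sqrt n}{1+\sqrt k-\sqrt r}.\tag{18}
$$

*Proof.* Choose $J$ as in (3); it depends only on $A$. Apply Theorem 4.3 to $(\sqrt n/\delta)X_J$ with $L=C_0/\delta$. This gives

$$
\|X_S^{-1}\|_2\le10^7C_0\,\delta^{-2}\sqrt n
$$

with probability at least $1-5e^{-c\delta\sqrt r}$, where $c=10^{-6}/C_0$. By (4), $\|X\|_2\le4$ with probability at least $1-e^{-n/2}$. This proves the first claim.

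On the exceptional event we use $t_r(X)\le\sqrt{rn}$. Its contribution to the expectation is at most $6\sqrt{rn}\,e^{-c\delta\sqrt r}\le6\sqrt n/(c\delta)$. Since $t_k\le t_r$, this proves (18) for $\sqrt k-\sqrt r\le1$, after enlarging $C$. For larger $k$, (18) follows from the second bound in (2). $\square$

### 4.4. Lower bound for Haar matrices

**Lemma 4.5.** *Let $U$ be an $n\times r$ Haar matrix, and let $S$ be a fixed set of $k$ rows, where $r\le k<n$. For $u>0$,*

$$
\mathbb P\Big(\sigma_{\min}(U_S)\ge\frac u{\sqrt{r(n-k)}}\Big)\le\exp\Big(-\frac{u^2}2+\sqrt2\,(k-r)u\Big).
$$

*Proof.* Put $N=r(n-k)$ and $\lambda=u^2/N$. We may assume that $\lambda<1$. The matrix $U_S^TU_S$ has $p=\min(r,n-k)$ eigenvalues in $(0,1)$, and the others equal $1$. These $p$ eigenvalues have the Jacobi density [11], proportional to

$$
\prod_ix_i^a(1-x_i)^b\prod_{i<j}|x_i-x_j|,\qquad a=\frac{k-r-1}2,\quad b=\frac{|n-k-r|-1}2.
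$$

Note that $p(p+2b+1)=N$. The substitution $x_i=\lambda+(1-\lambda)y_i$ produces the factor $(1-\lambda)^{N/2}\le e^{-u^2/2}$ and replaces $y_i^a$ by $(\lambda+(1-\lambda)y_i)^a$. For $a\le0$ this proves the claim.

For $a>0$, the probability is at most $e^{-u^2/2}F(\lambda)/F(0)$, where

$$
F(z)=\int_{[0,1]^p}\prod_i(y_i+z)^a(1-y_i)^b\prod_{i<j}|y_i-y_j|\,dy.
$$

Let $\mathbb E_z$ refer to the normalized integrand, and put $q=\sum_i(y_i+z)^{-1}$. Then $(\log F)'=a\,\mathbb E_zq$. Apply (6) with

$$
v(y)=\frac{y(1-y)}{y+z}=1+z-y-\frac{z(1+z)}{y+z}.
$$

The first sum in (6) is at least $zq^2/2-p(p+1)/2$, and the second is at least $-p\max(b,0)$. Hence $z\,\mathbb E_zq^2\le2N$. Integration over $z\in[0,\lambda]$ gives

$$
\log\frac{F(\lambda)}{F(0)}\le2a\sqrt{2N\lambda}\le\sqrt2\,(k-r)u.\qquad\square
$$

**Theorem 4.6.** *Let $U$ be an $n\times r$ Haar matrix, $r\le k<n$ and $w>0$. With probability at least $1-e^{-w}$,*

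$$
t_k(U)\ge\frac{\sqrt{r(n-k)}}{3(k-r)+\sqrt{2\log\binom nk+2w}}.
$$

*In particular, if $\varepsilon n\le r\le k\le(1-\varepsilon)n$, then with probability at least $1-e^{-n}$,*

$$
t_k(U)\ge\frac\varepsilon6\cdot\frac{\sqrt n}{1+\sqrt k-\sqrt r}.
$$

*Proof.* Let $u$ be the denominator in the first bound. Then

$$
\frac{u^2}2-\sqrt2(k-r)u\ge\frac{(u-3(k-r))^2}2=\log\binom nk+w.
$$

Apply Lemma 4.5 and a union bound. For the second bound, take $w=n$ and use $k-r\le2\sqrt n(\sqrt k-\sqrt r)$. $\square$

For $A=0$, the matrix $X$ of Theorem 4.4 has the column space of a Haar matrix. So, in this range of sizes, the dependence of (18) on $n$, $r$ and $k$ is optimal.

### 4.5. Shifted Wishart matrices

To find the exact constant, we compare a Gaussian matrix with one that has a planted well-conditioned submatrix.

For $p\le d$, let $W_{p,d}=YY^T$, where $Y$ is a $p\times d$ Gaussian matrix. Its density is proportional to $(\det W)^ae^{-\operatorname{tr}W/2}$ with $a=(d-p-1)/2$. For $z>0$, the law of $W_{p,d}+zI$ therefore has density

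$$
f^z_{p,d}(W)=e^{pz/2}\det(I-zW^{-1})^a\,\mathbf 1\{W\succ zI\}
$$

with respect to the law of $W_{p,d}$. In the next lemma, $f=f^z_{p,d}(W_{p,d})$.

**Lemma 4.7.**

1. *If $d>p$, then $\mathbb Ef^2\le e^{pz/2}$.*
2. *If $d\ge p+4$ and $j>0$, then $\mathbb Ef^j\le\exp(j^2z^2K/2)$, where $K=\dfrac{p(d-1)}{2(d-p)(d-p-3)}$.*
3. *If $z$ is fixed, $d\to\infty$ and $p/d\to\rho\in(0,1)$, then $\mathbb Ef^2\to\Lambda:=\exp\dfrac{z^2\rho}{2(1-\rho)^2}$.*

*Proof.* Part 1 follows from $f\le e^{pz/2}$ and $\mathbb Ef=1$.

For part 2, put $T_i=\operatorname{tr}W^{-i}$. We have $f\le e^{z(p/2-aT_1)}$. For $\theta\ge0$, let $\mathbb E_\theta$ refer to the Wishart law reweighted by $e^{-\theta aT_1}$. Identity (6), with $w(x)=x^ae^{-x/2-\theta a/x}$ and with $v=1$ and $v=1/x$, gives

$$
\mathbb E_\theta\big[\tfrac p2-aT_1\big]=\theta a\,\mathbb E_\theta T_2,\qquad(2a-1)\,\mathbb E_\theta T_2+2\theta a\,\mathbb E_\theta T_3=\mathbb E_\theta[T_1^2+T_1].
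$$

The reweighting makes $T_1$ stochastically smaller. So the second identity implies $a\,\mathbb E_\theta T_2\le a\,\mathbb E_0T_2$. The right side equals $K$, by the standard formula for the second moment of an inverse Wishart matrix. The first identity now gives

$$
\frac{\partial}{\partial\theta}\log\mathbb E\,e^{\theta(p/2-aT_1)}\le\theta K.
$$

Integration up to $\theta=jz$ proves part 2.

For part 3, let $\mathcal A$ be the event $\lambda_{\min}(W)\ge(1-\sqrt\rho)^2d/2$. Its probability tends to one by (4). Part 2 with $j=4$ then gives $\mathbb E[f^2\mathbf 1_{\mathcal A^c}]\to0$. On $\mathcal A$, for large $d$,

$$
f^2=f^{2z}_{p,d}\,\Theta,\qquad\Theta(W)=\prod_i\Big(1+\frac{z^2}{\lambda_i(\lambda_i-2z)}\Big)^a,
$$

and $\Theta$ is uniformly bounded there. So $\mathbb E[f^2\mathbf 1_{\mathcal A}]$ is the expectation of $\Theta\mathbf 1_{\mathcal A}$ evaluated at $W_{p,d}+2zI$. By (4) and the Marchenko–Pastur law,

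$$
\log\Theta(W_{p,d}+2zI)=(1+o(1))\,az^2\operatorname{tr}W_{p,d}^{-2}\to\frac{z^2\rho}{2(1-\rho)^2}
$$

in probability. Bounded convergence finishes the proof. $\square$

### 4.6. Exact constant for Haar matrices

Let $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$, and put

$$
\kappa(\rho)=\frac{\rho(1-\rho)}{2h(\rho)},\qquad\kappa(0)=\kappa(1)=0.
$$

This function is continuous. The standard inequality $h(\rho)\ge4\rho(1-\rho)\log2$ gives $\kappa\le1/(8\log2)<0.43^2$.

**Theorem 4.8 (Square-root law for typical matrices).** *Let $n\to\infty$, and let $1\le r\le k<n$ depend on $n$ in any way such that $k-r=o(\sqrt n)$. For an $n\times r$ Haar matrix $U$,*

$$
\frac{t_k(U)^2}{n}-\kappa\Big(\frac rn\Big)\to0\quad\text{in probability.}
$$

*In particular, $\mathbb P\big(t_r(U)\le0.43\sqrt n\big)\to1$ uniformly in $r$.*

*Proof.* Passing to subsequences, we may assume that $r/n\to\rho$. Write $U=G\Sigma^{-1/2}$, where $G$ is Gaussian and $\Sigma=G^TG$.

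Suppose first that $0<\rho<1$. The lower bound is Theorem 4.6 with $w=\sqrt n$. For the upper bound it suffices to take $k=r$. Fix $\varepsilon>0$ and $0<z<2h(\rho)/\rho$. We show that the event

$$
\mathcal B=\big\{t_r(U)^2>(1+\varepsilon)(n-r)/z\big\}
$$

has probability tending to zero. This is enough, because $\varepsilon$ can be taken close to $0$ and $z$ close to $2h(\rho)/\rho$.

*Step 1: planting.* For $|S|=r$, put $f_S=f^z_{r,r}(G_S^TG_S)=f^z_{r,r}(G_SG_S^T)$. Let $\mathbb P_S$ be the law with density $f_S$ with respect to the Gaussian law. Under $\mathbb P_S$, each of $G_S^TG_S$ and $G_SG_S^T$ is distributed as $W+zI$, where $W=W_{r,r}$. The other rows remain Gaussian and independent of $G_S$.

By Lemma 3.1, with $\mathbb P_S$-probability tending to one,

$$
\log f_S=\frac{rz}2+\frac12\log\det(I+zW^{-1})\le\frac{rz}2+12\sqrt{rz},
$$

$$
\|G_S^{-1}\|_F^2=\operatorname{tr}(W+zI)^{-1}\le24\sqrt{r/z}.
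$$

Also $\|G_S^{-1}\|_2^2\le1/z$ and $\|U_S^{-1}\|_2^2=1+\|G_{S^c}G_S^{-1}\|_2^2$. Apply the second bound in (4) to $G_{S^c}$, with $M=G_S^{-1}$ and $u=n^{1/4}$. By the choice of $z$, the event

$$
\mathcal E_S=\Big\{f_S\le\frac1n\binom nr,\quad\|U_S^{-1}\|_2^2\le(1+\varepsilon)\frac{n-r}z\Big\}
$$

satisfies $\mathbb P_S(\mathcal E_S)\to1$. Define

$$
V=\binom nr^{-1}\sum_{|S|=r}f_S\mathbf 1_{\mathcal E_S}.
$$

Note that $V=0$ on $\mathcal B$.

*Step 2: the second moment.* Let $|S\cap S'|=p<r$. The conditional expectation of $f_S$ given $G_{S\cap S'}$ is invariant under orthogonal multiplication on the right. It is therefore a function of the $p\times p$ Gram matrix of these rows. Under $\mathbb P_S$, that Gram matrix is distributed as $W_{p,r}+zI$. So the conditional expectation equals $f^z_{p,r}$, read as $1$ if $p=0$.

By conditional independence, $\mathbb E[f_Sf_{S'}]=\mathbb E(f^z_{p,r})^2$. Let $\pi_p$ be the probability that two independent uniform $r$-sets have $p$ common elements. Bounding the diagonal terms by the definition of $\mathcal E_S$, we get

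$$
\mathbb EV^2\le\frac1n+\sum_{p<r}\pi_p\,\mathbb E(f^z_{p,r})^2.
$$

Take a small constant $\zeta>0$ with $\zeta<1-\rho$. By part 1 of Lemma 4.7, the terms with $p\ge(1-\zeta)r$ contribute at most

$$
\binom nr^{-1}e^{2nh(\zeta)}e^{rz/2}.
$$

This tends to zero if $\zeta$ is small enough. For the other $p$, the moments are uniformly bounded by part 2. Under $\pi$, the ratio $p/r$ tends to $\rho$ in probability. Part 3 therefore gives

$$
\mathbb EV^2\le\Lambda+o(1).
$$

*Step 3: all fluctuations come from $\Sigma$.* Under $\mathbb P_S$, the matrix $\Sigma$ is distributed as $W_{r,n}+zI$. Hence

$$
\mathbb E[f_S\mid\Sigma]=\xi,\qquad\text{where }\xi=f^z_{r,n}(\Sigma).
$$

Since $r/n\to\rho$, Lemma 4.7 gives $\mathbb E\xi^2\to\Lambda$, with the same $\Lambda$ as in step 2. It also shows that $\mathbb E_S\xi^2=\mathbb E\xi^3$ is bounded. By symmetry and the Cauchy–Schwarz inequality,

$$
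\mathbb E[V\xi]=\mathbb E\xi^2-\mathbb E_S[\xi\mathbf 1_{\mathcal E_S^c}]=\Lambda+o(1).
$$

It follows that $\mathbb E(V-\xi)^2\to0$.

The event $\mathcal B$ depends only on $U$, so it is independent of $\xi$. Also $\mathbb E\xi^2\ge1$. Therefore

$$
\mathbb P(\mathcal B)\le\mathbb E[\xi^2\mathbf 1_{\mathcal B}]\le\mathbb E(V-\xi)^2\to0.
$$

*Step 4: the endpoints.* For $\rho\in\{0,1\}$ it is enough to prove that $t_r(U)^2/n\to0$ in probability. By (1), we may take $\rho=0$. We have $t_r(U)\le\|G\|_2\min_S\|G_S^{-1}\|_2$, and $\|G\|_2\le3\sqrt n$ with probability tending to one. So it suffices to show that $\min_S\|G_S^{-1}\|_2\to0$ in probability.

Along a further subsequence, $r$ is constant or tends to infinity. If $r$ is constant, the claim follows by considering $\lfloor n/r\rfloor$ independent square blocks. If $r\to\infty$, let $G'$ consist of the first $jr$ rows, for a fixed $j\ge2$. The case $\rho=1/j$ and (4) give, with probability tending to one,

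$$
\min_S\|G_S^{-1}\|_2^2\le\frac{t_r(G')^2}{\sigma_{\min}(G')^2}\le\frac{j\,\kappa(1/j)}{(\sqrt j-1)^2}+o(1).
$$

The last fraction tends to zero as $j\to\infty$. $\square$

## 5. Applications

### 5.1. Skeleton approximation

Let $U$ and $V$ contain the $r$ leading left and right singular vectors of an $N\times M$ matrix $A$. If $R$ consists of the rows $I$ and $C$ of the columns $J$, with $|I|=|J|=r$, then [12]

$$
\|A-C(C^\dagger AR^\dagger)R\|_2\le\big(\|U_I^{-1}\|_2+\|V_J^{-1}\|_2\big)\,\sigma_{r+1}(A).
$$

Suppose that the singular values are arbitrary and that $U$ and $V$ are Haar matrices. By Theorem 4.8, with probability tending to one as $M,N\to\infty$, some $r$ rows and $r$ columns give an error of at most

$$
0.43\,(\sqrt N+\sqrt M)\,\sigma_{r+1}(A).
$$

This holds uniformly in $r$.

### 5.2. Least squares preconditioning

The row-based preconditioner of [2, 3] for a least squares problem with matrix $X$ leads to a system with condition number at most $\|XX_S^\dagger\|_2$. Let $n\ge2r$, and let $X$ be obtained from any nonzero matrix by Gaussian noise of relative size $\delta\le1$, as in Theorem 4.4. The best square preconditioner then has expected condition number $O(\delta^{-2}\sqrt n)$. The maximum-volume guarantee is of order $\sqrt{rn}$.

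## 6. Related work

The bound $\sqrt{1+r(n-r)}$ appears in [4] and [1]. Its rectangular version,

$$
t(r,n,k)\le\sqrt{1+\frac{r(n-k)}{k-r+1}},
$$

is given in [2]; see also [13]. For $k-r$ of order $\sqrt r$ or larger, (18) already follows from [5], without any perturbation. The new range in Theorem 4.4 is that of square and nearly square submatrices.

The hypothesis of [1] was proved for $r=2$ by Sengupta and Pautov [14]. For general $r$, published bounds, including recent algorithmic ones such as [15], remain of order $\sqrt{r(n-r)}$. See the account by Sun [16], who also reports that no bound $C\sqrt n$ holds for all complex matrices.

Smoothed analysis of a fixed submatrix [17] gives $\|X_S^{-1}\|_2=O(\sqrt{rn}/\delta)$ with constant probability. We know of no earlier rank-independent bound for perturbed or Haar matrices.

Several of our tools come from elsewhere:

- The level $\ell^*$ in section 4.1 is the lower barrier of Batson, Spielman and Srivastava [18].
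- Gaussian integration by parts for the logarithm of a partition function is standard in the theory of disordered systems [19].
- The exponential test function in Theorem 4.3 follows Agmon [20].
- Shifting the eigenvalues to compute the probability of a spectral gap is a classical device [21].
- Explaining a second moment by conditioning, as in Theorem 4.8, follows Robinson and Wormald [22].

## 7. Conclusion and future work

The square-root law holds for typical matrices with an exact constant. For $n\ge2r$, it also holds in expectation, up to a factor $O(\delta^{-2})$, after a Gaussian perturbation of any matrix. The results suggest

$$
t(r,n,k)\le\frac{C\sqrt n}{1+\sqrt k-\sqrt r}
$$

as the rectangular hypothesis. By (2), it is equivalent to the square hypothesis up to a constant. By Theorem 4.6, its order cannot be improved when $r$ and $n-k$ are proportional to $n$.

We have not proved this bound for every unperturbed matrix. We also do not know the best dependence on $\delta$ in Theorem 4.4, or whether the square submatrices found here can be computed in polynomial time.

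## References

1. S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, A theory of pseudoskeleton approximations, Linear Algebra Appl. 261 (1997) 1–21.
2. A. Mikhalev, I. V. Oseledets, Rectangular maximum-volume submatrices and their applications, Linear Algebra Appl. 538 (2018) 187–211; arXiv:1502.07838.
3. M. Arioli, I. S. Duff, Preconditioning linear least-squares problems by identifying a basis matrix, SIAM J. Sci. Comput. 37 (2015).
4. Y. P. Hong, C.-T. Pan, Rank-revealing QR factorizations and the singular value decomposition, Math. Comp. 58 (1992) 213–232.
5. H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013) 1464–1499.
6. P. Youssef, A note on column subset selection, Int. Math. Res. Not. (2014).
7. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001.
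8. N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011) 217–288.
9. S. J. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991) 131–149.
10. J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations, arXiv:2005.08930.
11. P. J. Forrester, Log-Gases and Random Matrices, Princeton University Press, 2010.
12. D. C. Sorensen, M. Embree, A DEIM induced CUR factorization, SIAM J. Sci. Comput. 38 (2016).
13. F. R. de Hoog, R. M. M. Mattheij, Subset selection for matrices, Linear Algebra Appl. 422 (2007) 349–359.
14. R. Sengupta, M. Pautov, On the submatrices with the best-bounded inverses, arXiv:2604.05944.
15. A. Damle, Computing strong rank-revealing factorizations for matrices with orthonormal rows, arXiv:2607.13532.
16. B. Sun, Selecting $2\times2$ submatrices with optimally bounded inverses, arXiv:2611.34506.
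17. A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006) 446–476.
18. J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.
19. S. Chatterjee, Superconcentration and Related Topics, Springer, 2014.
20. S. Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton University Press, 1982.
21. A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988) 543–560.
22. R. W. Robinson, N. C. Wormald, Almost all cubic graphs are Hamiltonian, Random Structures Algorithms 3 (1992) 117–125.
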